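# Quadratic Instantiation Bounds and Fair Termination for E-matching-Based Set Axiomatisations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Program verifiers describe sets to SMT solvers by quantified axioms, and rely on triggers to limit their instantiation. Ge, Garcia and Summers gave an operational model of E-matching, without backtracking, and proved that every run of a set axiomatisation derived from Dafny and Viper is finite. Their theorem leaves out cardinality and theory reasoning.

Working in their model, we show that the same axioms are instantiated $O(n^2)$ times on ground inputs of size $n$, and that this bound is tight. It tolerates sets of sets, and arbitrary theory lemmas that create no new applications of uninterpreted functions. We then add six cardinality axioms in the style of Dafny. The enlarged axiomatisation has an infinite run. Nevertheless, every fair run makes finitely many instantiations, and every run organised in exhaustive rounds makes $O(n^2)$. Changing the triggers of one axiom restores the quadratic bound for all runs.

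## 1 Introduction

Verifiers such as Dafny [4] and Viper [5] pass their proof obligations to SMT solvers. Data types that the solver does not handle natively are described by quantified axioms, which are instantiated by *E-matching* [2,3]. Each axiom carries *triggers*, and an instance is made when terms of the prescribed shapes are known, up to the known equalities. Instances create further terms, so the process may run forever in a *matching loop*.

Ge, Garcia and Summers [1] introduced a small-step semantics in which such loops can be ruled out for all inputs at once. Their main theorem concerns a set axiomatisation that we call $\mathcal S$: from any set of ground literals, every trace of $\mathcal S$ is finite.

That theorem states no bound, and the count of potential instantiations in its proof is of order $n^5$. The proof needs elements and sets to have different sorts. The semantics has no theory solver, so cardinality was removed from the axioms. Theory reasoning, axiomatisations that depend on fairness, and completeness are left as future work.

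Our contributions are as follows:

1. We prove that every trace of $\mathcal S$ makes $O(n^2)$ instantiations, and give a matching lower bound. The upper bound allows ground clauses as input, a common sort for elements and sets, and theory lemmas that create no new uninterpreted applications.
2. We settle termination for $\mathcal S$ extended with six cardinality axioms. Termination fails in general, but fair traces make finitely many instantiations and round-based traces make $O(n^2)$. After one axiom is retriggered, all traces make $O(n^2)$.
3. We give a decidable sufficient condition for a polynomial instantiation bound, applicable to arbitrary axiomatisations with nested quantifiers.
4. We show that $\mathcal S$ is complete for two-sorted, cardinality-free constraints in which set disequality is expressed by the extensional equality predicate.

The second result is the hardest. Since an infinite trace exists, no well-founded measure decreases at every step, and the method of [1] cannot apply. We show instead that the loop produces the very equalities that stop it.

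As in [1], a trace is a single branch of a proof search. None of our bounds counts work across backtracking. We discuss earlier work in Sec. 5.

## 2 Problem Statement

### 2.1 Cardinality Creates a Matching Loop

We use ordinary set notation for the uninterpreted symbols of the axioms. In particular, $|s|$ is cardinality and $\mathit{dj}$ is disjointness. Triggers appear in square brackets.

**Example 1.** The axiom (union-disjoint) of $\mathcal S$ reads

$$\forall a,b.\,[a\cup b]\quad \mathit{dj}(a,b)\to (a\cup b)\setminus a=b\ \wedge\ (a\cup b)\setminus b=a .$$

It looks harmless, because each new difference term is equated to an existing term. Now add the following part of the axiom (card-diff):

$$\forall a,b.\,\big[\,|a\setminus b|\,\big]\quad |a\setminus b|+|b\setminus a|+|a\cap b|=|a\cup b| .$$

Let $u_0$ be a constant and $u_{i+1}=u_i\cup\emptyset$. Suppose that $|u_0|$ and $|u_1|$ are known. The first axiom yields $u_1\setminus\emptyset=u_0$. Modulo this equality, $|u_0|$ matches the trigger of the second axiom, whose instance mentions $|u_2|$. The same steps then produce $|u_3|$, and so on.

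**Example 2.** The axiom (union-right) of $\mathcal S$ states $(a\cup b)\cup b=a\cup b$. A solver that eventually instantiates it learns $u_2=u_1$. Together with $u_1\setminus\emptyset=u_0$ and $u_2\setminus\emptyset=u_1$, congruence gives $u_1=u_0$. All the $u_i$ merge, and the loop stops.

### 2.2 Objectives

We want to show that the rescue in Example 2 happens for every input and every choice of case splits. There are two further difficulties. Instantiations made before a merge still count, so it is not enough to measure the final state. Moreover, a theory solver may merge terms for reasons that the axioms do not reveal.

## 3 An Operational Semantics with Theory Steps

We recall the semantics of [1], adding one rule and two restrictions on traces. Proofs for this section are in Appx. A.

### 3.1 Preliminaries

A formula is a conjunction of clauses. Each disjunct of a clause is a literal or a quantifier $\forall\bar x.[T_1]\dots[T_m]\,F$, where $F$ is again a formula. Each *trigger set* $T_i$ consists of non-variable terms over uninterpreted symbols and mentions all of $\bar x$. Nested quantifiers bind distinct variables. An *axiomatisation* is a finite set of closed quantifiers.

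An atom $P(\bar t)$ and its negation are represented by $P(\bar t)=\mathsf{tt}$ and $P(\bar t)=\mathsf{ff}$. Thus every literal is an equality or a disequality.

**Definition 1 (E-interfaces).** An E-interface $I$ is a finite set of ground literals containing $\mathsf{tt}\ne\mathsf{ff}$. Let $\approx$ be the least congruence on ground terms that contains its equalities, extended componentwise to tuples and substitutions.

- A term is *known* if it is congruent to a term occurring in $I$, possibly as a subterm.
- The literal $t=u$ *holds* if $t\approx u$ and both terms are known.
- The literal $t\ne u$ *holds* if $I$ contains $t'\ne u'$ or $u'\ne t'$ with $t\approx t'$ and $u\approx u'$.
- $I$ is *inconsistent* if some $t=u$ and $t\ne u$ both hold.

**Lemma 1.** If $f(\bar t)$ is known, then some $f(\bar u)$ with $\bar u\approx\bar t$ occurs in $I$. In particular, subterms of known terms are known.

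In [1], only equalities make terms known. Theorems 1 and 2(a) hold under that convention too (see Appx. A).

### 3.2 States and Transitions

A state $\langle W,A,I,H\rangle$ consists of current quantifiers, current clauses, an E-interface and a history of instantiations. Copies of an inner quantifier are tagged with the substitutions that produced them. A clause is *verified* if one of its disjuncts is a literal that holds or a quantifier in $W$.

A match $(q,\sigma)$, where $q\in W$ and $\sigma$ grounds the variables of $q$, is *enabled* if two conditions hold. All terms of $T\sigma$ are known for some trigger set $T$ of $q$, and $H$ contains no $(q,\sigma')$ with $\sigma'\approx\sigma$.

**Definition 2 (Transitions).**

- **(split)** Choose a non-empty set of disjuncts of unverified clauses in $A$. Add its literals to $I$ and its quantifiers to $W$.
- **(inst)** Choose an enabled match and add it to $H$. Add the unit clauses of the instantiated body to $I$ or $W$, and the other clauses to $A$.
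- **(bot)** Stop if $I$ is inconsistent.
- **(sat)** Stop if $I$ is consistent, all clauses are verified and no match is enabled. The trace then *saturates*.
- **(theory)** Add to $A$ any ground, quantifier-free clause in which every application of an uninterpreted symbol of positive arity is already known.

The first four rules are those of [1], and no rule has priority. The last allows equalities between known terms, as well as lemmas with new arithmetic terms and fresh constants. We do not even require these lemmas to be valid.

Initially, $W$ is the axiomatisation and $H$ is empty. The *input* consists of the initial $I$ and an initial set $A$ of ground, quantifier-free clauses. Its size $n\ge1$ is its number of symbol occurrences. *Time* $j$ refers to the state after $j$ steps. Congruences, known terms, holding literals and verified clauses all persist over time. Constants in $O(\cdot)$ depend only on the axiomatisation.

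**Lemma 2.** A trace with $i$ instantiations and $k$ theory steps has length $O(n+i+k)$.

### 3.3 Fair and Round-Based Traces

**Definition 3 (Fairness).** Finite traces are fair. An infinite trace is fair if all its states are consistent, every clause in $A$ is eventually verified, and no match stays enabled forever.

**Definition 4 (Rounds).** A trace is *round-based* if it has a finite or infinite sequence of *checkpoints* $0=j_0<j_1<\cdots$ such that:

1. at each $j_r$ with $r\ge1$, the state is consistent and all clauses are verified;
2. no match enabled at $j_r$ is still enabled at $j_{r+1}$;
3. every instantiation uses a match that was enabled at the latest checkpoint.

Time $0$ is in round $0$, and the times $j_{r-1}<j\le j_r$ form round $r$. Any times after a last checkpoint $j_R$ form round $R+1$.

This describes a solver that collects all matches, instantiates them, satisfies the resulting clauses, and repeats. Both kinds of trace have the following property.

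**Definition 5 (Schedules).** A *schedule* is a sequence of times $j_0<j_1<\cdots$, with consistent states at $j_1,j_2,\dots$, that satisfies the following for every axiom $q$ with a quantifier-free body. If a trigger set of $q$ is known under $\sigma$ at $j_r$, then every clause of the $\sigma$-instance of $q$ has a literal that holds at $j_{r+1}$.

**Lemma 3.** The checkpoints of a round-based trace form a schedule. Every fair infinite trace has an infinite schedule.

## 4 Proving Instantiation Bounds for E-matching

### 4.1 Axiomatisations for Set Theory

We study three axiomatisations, listed in full in Appx. C.

- $\mathcal S$ is the axiomatisation of [1].
- $\mathcal S\cup\mathcal C$ adds six cardinality axioms.
- $\mathcal S'\cup\mathcal C$ differs only in (union-disjoint). Its two clauses become separate axioms, triggered by $(a\cup b)\setminus a$ and $(a\cup b)\setminus b$ respectively.

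The axioms $\mathcal C$ and their triggers follow our recollection of Dafny's prelude. We have not compared them with a particular release, and our claims concern the axioms as printed here.

### 4.2 Layerings

The measure in [1] anticipates a Skolem term for every pair of sets. However, such a term appears only for a pair that occurs under one particular predicate. This suggests:

**Idea 1.** *Bound the argument tuples of individual symbols, rather than the equivalence classes of a whole sort.*

A *view* $f[\pi]$ is an uninterpreted symbol $f$ with a non-empty list $\pi$ of distinct argument positions. For $t=f(t_1,\dots,t_k)$, we write $t_\pi$ for the tuple of arguments at these positions. The view *supplies* $t_\pi$ in a set of terms $P$ if $t$ is a subterm of a member of $P$.

Let $q$ be a quantifier at any depth of an axiomatisation. A *context* of $q$ is the union of one trigger set of $q$ and one of each enclosing quantifier. The *body terms* of $q$ are the non-variable subterms of the literals in its body, outside further quantifiers.

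**Definition 6 (Layerings).** Fix sets of views $V_1,\dots,V_h$, called *layers*, with positive integer weights $d_1,\dots,d_h$.

A *guard* in $P$ for a set $X$ of variables is a list of tuples, each supplied in $P$ by a view of a designated layer, such that every variable of $X$ is a component of one of them. Its *cost* is the sum, over the tuples, of the weights of their layers.

The layers form a *layering of degree $d$* if each quantifier $q$ can be given a positive integer $e_q$ such that:

- in each trigger set of $q$, the variables bound by $q$ have a guard of cost at most $e_q$;
- the $e_q$ sum to at most $d$ along every chain of nested quantifiers.

The layer $V_\ell$ is *closed* if, for every quantifier $q$, context $P$ of $q$, view $f[\pi]\in V_\ell$ and body term $t$ of $q$ with head $f$, one of the following holds:

- **(copy)** $t_\pi$ is supplied in $P$ by a view of $V_\ell$;
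- **(build)** the variables of $t_\pi$ have a guard in $P$ of cost at most $d_\ell$ that uses only earlier layers.

Cycles are allowed within a layer, provided that they only copy tuples. A variable that occurs several times in a trigger needs only one guarded occurrence.

A set $D$ of ground tuples *covers* a layer $V$ in a trace if the following holds at every time: for each $f[\pi]\in V$ and each known $t$ with head $f$, the tuple $t_\pi$ is congruent at that time to a member of $D$.

**Theorem 1 (Layered Bounds).** Suppose that an axiomatisation has a layering of degree $d$.

(a) If all layers are closed, every trace makes $O(n^d)$ instantiations.

(b) If all layers except possibly $V_1$ are closed, every trace in which $V_1$ is covered by $N$ tuples makes $O((n+N)^d)$ instantiations.

**Proposition 1.** It is decidable whether an axiomatisation has a layering with all layers closed. For bounded arity and quantifier nesting depth, this takes polynomial time.

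Both are proved in Appx. A. For set theory we use four layers of weight $1$:

$$\begin{aligned}
V_1&=\{\,o[1,2],\ o[2,1] : o\in\{\cup,\cap,\setminus\}\,\},\\
V_2&=\{\mathit{add}[1,2],\ \mathit{rem}[1,2],\ \{\cdot\}[1],\ \mathit{sub}[1,2],\ \mathit{emp}[1],\ \mathit{eq}[1]\},\\
V_3&=\{\mathit{eq}[1,2],\ \mathit{dj}[1,2],\ |\cdot|[1]\},\\
V_4&=\{{\in}[1]\}.
\end{aligned}$$

**Lemma 4.** For each of our three axiomatisations, these layers form a layering of degree $2$ in which $V_2,V_3,V_4$ are closed. For $\mathcal S'\cup\mathcal C$, the layer $V_1$ is also closed. For $\mathcal S$, it can be replaced by two closed layers of weight $1$.

### 4.3 Lineages

For $\mathcal S\cup\mathcal C$, it remains to cover $V_1$. Call a term with head $\cup$, $\cap$ or $\setminus$ an *operation term*. We follow how (union-disjoint) derives new argument pairs from old ones.

For a pair $p=(a,b)$, put $U(p)=a\cup b$. The *children* of $p$ are $(U(p),a)$, $(U(p),b)$ and their reversals. Let $\Gamma_0$ consist of the argument pairs of operation terms in the input, and their reversals. Let $\Gamma_{g+1}$ consist of the children of pairs in $\Gamma_g$. Each $\Gamma_g$ is closed under reversal and has at most $2n\cdot4^g$ members.

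**Definition 7 (Lineages).** A pair $p=(a,b)$ is *active* if $|U(p)|$ is known and at least one of $U(p)\setminus a=b$ and $U(p)\setminus b=a$ holds.

A *lineage* at time $j$ is a sequence $p_0,\dots,p_g$ in which $p_0\in\Gamma_0$, each $p_{i+1}$ is a child of $p_i$, and $p_1,\dots,p_{g-1}$ are active at $j$. In a round-based trace, it is *timed* if $p_1,\dots,p_{g-1}$ are active at respective times $t_1,\dots,t_{g-1}\le j$ that lie in strictly increasing rounds.

Activity persists over time and is invariant under congruence.

**Lemma 5 (Origins of Pairs).** At every time of a trace of $\mathcal S\cup\mathcal C$, the argument pair of each known operation term is congruent to the last pair of a lineage. In a round-based trace, the lineage can be chosen timed.

A child consists of a set and one of its subsets, while activity asserts that the two are disjoint. This suggests:

**Idea 2.** *An active child has an empty component, so the merge of Example 2 applies to it.*

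**Lemma 6 (Collapse).** In a trace of $\mathcal S\cup\mathcal C$, let $p$ be a child of some pair, and let $p'$ be a child of $p$. Suppose that both are active at time $j_r$ of a schedule that extends to $j_{r+8}$. Then, at $j_{r+8}$, the pair $p'$ is congruent to $p$ or to its reversal.

Thus a lineage gains at most one active pair per round, while its older part collapses eight rounds behind.

### 4.4 Termination Theorem

**Theorem 2 (Instantiation Bounds for Set Theory).** The following hold whether or not elements and sets have the same sort. In (a)–(c), the input is arbitrary, of size $n$, and theory steps are allowed.

(a) Every trace of $\mathcal S$ or of $\mathcal S'\cup\mathcal C$ makes $O(n^2)$ instantiations.

(b) Every round-based trace of $\mathcal S\cup\mathcal C$ makes $O(n^2)$ instantiations.

(c) Every fair trace of $\mathcal S\cup\mathcal C$ makes finitely many instantiations.

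(d) Fairness cannot be dropped from (c). There is an infinite trace of $\mathcal S\cup\mathcal C$, without theory steps, that assumes only literals true of finite sets.

(e) The exponent in (a) and (b) is optimal. For each $m\ge1$, there is an input of size $O(m)$ on which, for all three axiomatisations and without theory steps, some round-based trace saturates and every saturating trace makes at least $m^2$ instantiations.

By Lemma 2, a trace in (a) or (b) with $k$ theory steps has length $O(n^2+k)$. A trace in (c) is finite if it has finitely many theory steps. The main theorem of [1] follows from (a) with $k=0$.

Without cardinality, these quadratically many instances suffice to establish satisfiability. Call an input *pure* if it uses separate sorts for elements and sets, contains only free constants and non-Skolem symbols of $\mathcal S$, and has no disequality between sets. Such a disequality can be written $\neg\mathit{eq}(a,b)$ instead.

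**Theorem 3 (Instantiation Completeness).** A pure input is satisfiable, with set terms denoting subsets of some non-empty domain, if and only if some trace of $\mathcal S$ without theory steps saturates.

Lemmas 4–6 and Theorems 2 and 3 are proved in Appx. B.

## 5 Related Work

The closest work is that of Ge, Garcia and Summers [1]. The semantics, the axiomatisation $\mathcal S$, and the idea of anticipating future terms by a finite set of representatives are theirs. Our covers refine this idea from sorts to argument tuples.

Dross et al. [6] give triggers a logical semantics and obtain decision procedures from terminating, complete axiomatisations, assuming fair instantiation. As we recall it, Dross's thesis [7] applies this framework to a set theory from Why3. Bansal et al. [8] decide local theory extensions by E-matching, using instances that add no terms beyond a set fixed in advance. Our rounds resemble their instantiation loop. Lynch and Miner [9] derive complete triggers from saturated clause sets. We know of no earlier analysis of the loop in Example 1.

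Layerings belong to the family of acyclicity conditions that includes the weak acyclicity of Fagin et al. [10], from which the distinction between copying and building comes. Using the best of several occurrences of a variable is familiar from the argument-restricted programs of Lierler and Lifschitz [11]. Suciu, Wang and Zhang [12] adapt weak acyclicity to equality saturation, and relate its termination to a fairness condition on the chase. Theorem 1 treats disjunctions, nested quantifiers and theory steps, and yields an explicit exponent. By Theorem 2(d), no condition that guarantees termination of all traces can accept $\mathcal S\cup\mathcal C$.

The model construction behind Theorem 3 is standard for set calculi, such as those of Cantone and Zarba [13] and Bansal et al. [14]. Our part is to check that the triggers of $\mathcal S$ support it. The dedicated calculus in [14] also decides cardinality constraints, whereas we make no completeness claim for $\mathcal C$.

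On the practical side, the Axiom Profiler [15] diagnoses individual solver runs, and Bordis and Leino [16] replace costly Dafny axioms by pre-instantiated facts.

## 6 Conclusion and Future Work

In the model of [1], the worst-case number of instantiations of its set axioms is $\Theta(n^2)$. With our cardinality axioms, termination depends on the solver. Fairness suffices to make the number of instantiations finite, and exhaustive rounds restore the quadratic bound.

The constant in our proof of Theorem 2(b) is large, and we have not tried to reduce it. It would also be useful to treat solvers that keep instances after backtracking, or that match terms in disjuncts they have not assumed. Axiomatisations of sequences and maps are natural further targets for layerings.

## Appendix A. Proofs for the General Model

**Proof of Lemma 1.** A sequence of replacements leads from $f(\bar t)$ to a term occurring in $I$, each replacing one side of an equality of $I$ by the other. Follow it until just before the first replacement at the root, or to its end if there is none. The term reached occurs in $I$, has head $f$, and has arguments congruent to $\bar t$. ∎

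**Proof of Lemma 2.** At most $O(n+i+k)$ clauses ever enter $A$. Every split permanently verifies a previously unverified clause, and at most one step stops the trace. ∎

**Proof of Lemma 3.** Suppose that a trigger set of the axiom $q$ is known under $\sigma$ at $j_r$. Once $(q,\sigma)$ is not enabled, the history contains some $(q,\sigma')$ with $\sigma'\approx\sigma$. Once the clauses of that instance are verified, each clause of the $\sigma$-instance has a literal that holds, by congruence.

In a round-based trace, both events have happened by $j_{r+1}$. In a fair infinite trace, both happen eventually. At $j_r$ there are only finitely many such $(q,\sigma)$ up to congruence, because the values of $\sigma$ are known. We can therefore choose $j_{r+1}$ after all these events. ∎

**Proof of Theorem 1.** Put $M=n$ in case (a) and $M=n+N$ in case (b). By induction on $\ell$, we construct a cover $D_\ell$ of $V_\ell$ with $O(M^{d_\ell})$ members. In case (b), $D_1$ is given.

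*Candidates.* Consider a guard $\bar u_1,\dots,\bar u_m$ for $X$ in $P$, of cost $c$, whose layers $\ell_1,\dots,\ell_m$ already have covers. For each $i$, choose a tuple of $D_{\ell_i}$ with the length of $\bar u_i$. Map each $x\in X$ to the chosen term at the first place where $x$ is a component of the guard. Call the well-sorted substitutions obtained in this way *candidates*. There are $O(M^c)$ of them, and they satisfy:

> (∗) If all terms of $P\sigma$ are known at time $j$, then $\sigma$ restricted to $X$ is congruent at time $j$ to a candidate.

Indeed, each $\bar u_i\sigma$ is the projection of a known term by a view of $V_{\ell_i}$. It is therefore congruent to a member of $D_{\ell_i}$, and we choose these members.

*Construction.* Let $V_\ell$ be closed. For each $f[\pi]\in V_\ell$, put into $D_\ell$:

- the tuple $t_\pi$, for each subterm $t$ of the input with head $f$;
- the tuples $t_\pi\theta$, for each body term $t$ and context justified by (build), and each candidate $\theta$ of the corresponding guard.

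This gives $O(M^{d_\ell})$ tuples.

*Covering.* We prove the covering condition by induction on time, for all terms that occur in $I$ or in a literal disjunct of a clause of $A$. By Lemma 1, it then holds for all known terms.

It holds initially, and it persists for each term. A split adds no term to this collection. A theory step adds terms with the head of a view only if they are already known.

Consider an instantiation of a copy of $q$. Extend its substitution by those that created the copy, obtaining $\sigma$. Since known terms persist, all terms of $P\sigma$ are known for some context $P$ of $q$. Each added term is either a subterm of a value of $\sigma$, and hence known, or $t\sigma$ for a body term $t$. Fix a view $f[\pi]\in V_\ell$ for the head of $t$.

- In case (copy), $t_\pi\sigma$ is the projection of a known term by a view of $V_\ell$, so the induction hypothesis applies.
- In case (build), (∗) gives a candidate $\theta$ with $t_\pi\sigma\approx t_\pi\theta\in D_\ell$.

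*Counting.* Fix a copy of $q$, one of its trigger sets, and a guard of cost at most $e_q$ for its bound variables. By (∗), each instantiation through this trigger set is congruent, when made, to a candidate.

Two instantiations cannot share a candidate. Congruences persist, so the later one would be congruent to the earlier one and would not be enabled. Hence each copy of $q$ is instantiated $O(M^{e_q})$ times.

An outermost quantifier has one copy. An inner quantifier has at most one copy per instantiation of its parent. Multiplying along chains of nested quantifiers gives $O(M^d)$ instantiations. ∎

**Remark (the convention of [1]).** Suppose that only the equalities of $I$ make terms known. The proof of Lemma 1 still applies, with "occurs in $I$" read as "occurs in an equality of $I$".

The derivation rules of [1] then generate exactly the known terms and the restriction of $\approx$ to them. Each rule is sound, using Lemma 1 for the subterm rule. Conversely, each replacement inside a known term is derivable by their substitution rule. The proofs of Lemma 2 and Theorem 1 are unchanged, and Lemma 4 is syntactic. So Theorem 2(a) holds for the original traces as well.

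**Proof of Proposition 1.** Ignore weights, and use only views of symbols in the axiomatisation. Call $V$ *closed over $B$* if every requirement for a view in $V$ is met by (copy) within $V$ or by (build) from views in $B$.

Unions of such sets are again closed over $B$. Hence there is a greatest one, $\Phi(B)$, and $\Phi$ is monotone. We compute $\Phi(B)$ by starting with all views and repeatedly deleting those with an unmet requirement.

Put $B_0=\emptyset$ and $B_{i+1}=B_i\cup\Phi(B_i)$. Up to stabilisation, the sets $\Phi(B_i)$ are closed layers for sufficiently large weights. By induction, any closed layers satisfy $V_1\cup\dots\cup V_i\subseteq B_i$. So the required layering exists exactly when the final $B_i$ provides, in each trigger set, a guard for the variables of its quantifier.

For bounded arity and nesting depth, there are polynomially many views and contexts. ∎

## Appendix B. Proofs for Set Theory

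### B.1 The Layering

**Proof of Lemma 4.** A body term that is a subterm of the context satisfies (copy) for each of its views. We list all other cases for the axioms in Appx. C.

*Layer $V_2$.* These cases arise in (isEmpty-intro-2) and (isEmpty-elim-2). They copy the tuple $(s)$ between $\mathit{emp}[1]$ and $\mathit{eq}[1]$.

*Layer $V_3$.* Each case is built from a single supplied tuple:

- $\mathit{eq}(s,\emptyset)$ from $\mathit{emp}[1]$;
- $\mathit{dj}(a,b)$, in either version of (union-disjoint), from $\cup[1,2]$;
- $|s|$ in (card-add) from $\mathit{add}[1,2]$;
- the cardinalities in (card-union) and (card-diff) from the argument pair of the operation term in the trigger.

*Layer $V_4$.* The first argument of a membership body term has one of three forms.

- It is the first argument of a membership term in the trigger. This is (copy).
- It is $x$ in (singleton-intro-1), (add-intro-2), (remove-intro-2) or (card-add). It is built from $\{\cdot\}[1]$, $\mathit{add}[1,2]$ or $\mathit{rem}[1,2]$.
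- It is a Skolem term. It is built from $\mathit{sub}[1,2]$, $\mathit{eq}[1,2]$, $\mathit{dj}[1,2]$, $\mathit{emp}[1]$ or $|\cdot|[1]$.

*Degree.* In each trigger set of a non-nested axiom, the variables are guarded by at most one tuple from $V_1\cup V_2\cup V_3$ and at most one from $V_4$. Each of the three nested axioms needs one tuple for its outer variables and one, from $V_4$, for its inner variable. So the degree is $2$.

*Layer $V_1$.* In $\mathcal S'\cup\mathcal C$, every operation term in a body has, up to order, the arguments of an operation term in each trigger set. This is (copy).

For $\mathcal S$, replace $V_1$ by $\{\cup[1,2],\cap[1,2]\}$ followed by $\{\setminus[1,2]\}$. The only operation terms absent from a trigger are the differences in (union-disjoint), which are built from $\cup[1,2]$. The reversed views were not used for the other layers or the degree. ∎

### B.2 Origins and Collapse of Pairs

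**Proof of Lemma 5.** Call a term *tracked* if it occurs in $I$ or in a literal disjunct of a clause of $A$, with one exception. The two displayed difference terms of an instance of (union-disjoint) are not tracked on account of that instance until their literals are assumed.

We prove two statements about tracked operation terms $a\mathbin{o}b$, by induction on time:

1. If $o$ is $\cup$, then $|a\cup b|$ is known or $(a,b)$ is congruent to a pair in $\Gamma_0$.
2. $(a,b)$ is congruent to the last pair of a lineage, which is timed in the round-based case.

Both statements persist, and Lemma 1 transfers them to known terms. They hold for the input.

A newly tracked term that was already known satisfies them by the induction hypothesis. This deals with theory steps, subterms of substituted terms, and instances of subterms of triggers. Inspection of the axioms leaves two cases.

*An instance of (card-union) or (card-diff).* Each operation term has, up to order, the arguments of the known operation term in the trigger. Reversing the last pair of a lineage gives a lineage and preserves timing, so statement 2 holds. The term $|a\cup b|$ occurs in a unit clause and enters $I$ at once, so statement 1 holds.

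*A difference literal of (union-disjoint), instantiated at $(a,b)$, is assumed at time $j$.* Only statement 2 is at issue. Let $j'$ be the time just before that instantiation or, in the round-based case, the latest checkpoint at that point. Then $a\cup b$ is known at $j'$. In the round-based case, $j$ lies in a later round than $j'$.

If $(a,b)$ is congruent at $j'$ to some $p_0\in\Gamma_0$, take the lineage consisting of $p_0$ and the appropriate child.

Otherwise, $|a\cup b|$ is known at $j'$, and $(a,b)\approx p_g$ for a lineage $p_0,\dots,p_g$ at $j'$. The assumed literal makes $p_g$ active at $j$. Append the appropriate child of $p_g$, taking $t_g=j$ in the round-based case. ∎

**Proof of Lemma 6.** We say *stage $k$* for time $j_{r+k}$. Stages $1$ to $8$ are consistent.

As a child, $p$ has components $w$ and $a$, in some order, where $w$ is $a\cup b$ or $b\cup a$. Put $v=U(p)$. We show, using only that $p$ is a child active at stage $0$, that by stage $8$

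$$a\approx\emptyset\qquad\text{and}\qquad v\approx w. \tag{1}$$

*The component $a$ is empty.* Since $|v|$ is known at stage $0$, (card-union) makes $|a|$ and $|w|$ known at stage $1$. By the first and third clauses of (card-empty), either $a=\emptyset$ or $x\in a$ holds at stage $2$, where $x=k_{\mathit{card}}(a)$.

Suppose that $x\in a$ holds. Then (union-intro-1) or (union-intro-2), triggered by $w$ and $x\in a$, gives $x\in w$ at stage $3$. Activity leaves two cases:

- if $v\setminus w=a$ holds, then $x\in v\setminus w$ and $x\in w$ both hold;
- if $v\setminus a=w$ holds, then $x\in v\setminus a$ and $x\in a$ both hold.

In either case, the second clause of (diff-elim) makes stage $4$ inconsistent. Hence $a=\emptyset$ holds at stage $2$.

*Removing $a$ undoes a union with $a$.* We claim:

> (∗∗) If $z$ is $c\cup a$ or $a\cup c$, and $z$ is known at a stage $k$ with $2\le k\le5$, then $z\setminus a=c$ holds at stage $k+1$.

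Otherwise, (union-disjoint) makes $\neg\mathit{dj}(c,a)$ or $\neg\mathit{dj}(a,c)$ hold at stage $k+1$. Then (disjoint-intro) gives $y\in a$ at stage $k+2$, for a Skolem term $y$. Since $a\approx\emptyset$, the axiom (empty) makes stage $k+3\le8$ inconsistent.

*The union collapses.* By (∗∗), $v\setminus a=w$ holds at stage $3$. Since $|w|$ is known, so is $|v\setminus a|$.

At stage $4$, (card-diff) at $(v,a)$ has made $v\cup a$ and $|a\setminus v|$ known. At stage $5$, (card-diff) at $(a,v)$ has made $a\cup v$ known.

Let $z$ be $v\cup a$ if $v$ is $w\cup a$, and let $z$ be $a\cup v$ if $v$ is $a\cup w$. At stage $6$, (union-right) or (union-left) gives $z\approx v$, and (∗∗) gives $z\setminus a\approx v$. Therefore

$$w\approx v\setminus a\approx z\setminus a\approx v,$$

which proves (1).

Finally, $p'$ has components $v$ and $a'$, where $a'$ is a component of $p$. Applying (1) to the active child $p'$ gives $a'\approx\emptyset$. Thus both $p$ and $p'$ are congruent, up to order, to $(w,\emptyset)$. ∎

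### B.3 The Termination Theorem

**Proof of Theorem 2.** None of the preceding arguments distinguishes the sort of elements from that of sets.

**(a)** Combine Lemma 4 with Theorem 1(a).

**(b)** We show that $\Gamma_0\cup\dots\cup\Gamma_{11}$ covers $V_1$. This set has $O(n)$ members, so Lemma 4 and Theorem 1(b) then give the bound.

Take a known operation term at a time $j$ in round $\rho$, with a timed lineage $p_0,\dots,p_g$ from Lemma 5. If $g\le11$, we are done.

Otherwise, put $m=g-10$. For $1\le i\le m$, the round of $t_i$ is at most $\rho-(g-1-i)\le\rho-9$. Hence $p_1,\dots,p_m$ are all active at checkpoint $j_{\rho-9}$.

The checkpoint $j_{\rho-1}$ exists and precedes $j$. By Lemmas 3 and 6, consecutive pairs among $p_1,\dots,p_m$ are congruent up to order at time $j$. So $p_m$ is congruent to a pair in $\Gamma_1$. Corresponding children of congruent pairs are congruent, and $p_g$ lies ten generations below $p_m$. Hence $p_g$ is congruent to a pair in $\Gamma_{11}$.

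**(c)** Consider a fair infinite trace, with an infinite schedule from Lemma 3. There are finitely many choices of $p\in\Gamma_1$ and a child $p'$ of $p$. By Lemma 6, there is a time $J$ at which every such $p,p'$ that both ever become active are congruent up to order.

Let $p_0,\dots,p_g$ be a lineage at a time $j\ge J$, with $g\ge3$. Then $p_1$ and $p_2$ are active, so $p_2\approx p^*$, where $p^*$ is $p_1$ or its reversal. Replace $p_1,p_2$ by $p^*$, and regenerate the later pairs from $p^*$ by the same choices of children. The new pairs are congruent to $p_2,\dots,p_g$, so activity is preserved. We obtain a shorter lineage with a congruent last pair.

By Lemma 5, $\Gamma_0\cup\Gamma_1\cup\Gamma_2$ therefore satisfies the covering condition from time $J$ onwards. Add the argument pairs of all operation terms occurring in $I$ at time $J$, and their reversals. By Lemma 1, this handles the earlier times. Thus $V_1$ has a finite cover, and Theorem 1(b) applies.

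**(d)** Take the terms $u_i$ of Example 1 and the input $|u_1|=|u_0|$. For $i=0,1,\dots$, with $|u_i|$ and $|u_{i+1}|$ known, do the following.

1. Instantiate (union-disjoint) at $(u_i,\emptyset)$.
2. Assume $u_{i+1}\setminus\emptyset=u_i$ by a split, unless it already holds. The other disjunct does not hold, since $\mathit{dj}$ never occurs in $I$.
3. Instantiate (card-diff) at $(u_{i+1},\emptyset)$. Its trigger is congruent to $|u_i|$, and its body makes $|u_{i+2}|$ known.

To see that the history blocks none of these instantiations, interpret all terms as integers. Send $x\cup y$ to $x+1$, send $x\setminus y$ to $x-1$, and interpret every other symbol as constantly $0$. All assumed equalities are true in this interpretation, and $u_i$ has value $i$. So the $u_i$ remain pairwise incongruent.

All assumed literals are also true in the usual sense when $u_0$ is any finite set.

**(e)** Take the literals

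$$\mathit{sub}(a_i,a_{i+1})\quad(0\le i<m),\qquad x_k\in a_0\quad(1\le k\le m).$$

Only (subset-intro), (subset-elim) and copies of the latter's inner quantifier can be instantiated, because every other axiom needs a symbol that never appears. All assumed equalities equate an atom with $\mathsf{tt}$ or $\mathsf{ff}$. Hence each constant $a_i$ and $x_k$ is congruent only to itself.

At saturation, consistency forces the inner quantifier for each $(a_i,a_{i+1})$ to be in $W$. If $x_k\in a_i$ holds, this copy has been instantiated at $x_k$, and so $x_k\in a_{i+1}$ holds. Induction on $i$ yields $m^2$ distinct instantiations.

For a saturating trace, work in rounds and verify each clause by a positive atom or an inner quantifier. No equality with $\mathsf{ff}$ is assumed, so the states are consistent. The trace uses only axioms of $\mathcal S$, so it is finite by (a) and Lemma 2. ∎

### B.4 Completeness

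**Proof of Theorem 3.** A model of the input becomes a model of $\mathcal S$ when the Skolem functions choose suitable witnesses. Make enabled instantiations, and split unverified clauses only on true disjuncts, for as long as possible. The states stay consistent, and the process ends by Theorem 2(a) and Lemma 2. At that point (sat) applies.

Conversely, consider a state in which (sat) applies. Whenever a trigger set of a quantifier in $W$ is known, a congruent instance has been made and verified. As domain, take the congruence classes of known element terms and one extra point. For a known set term $s$, put

$$E(s)=\{[x] : x\in s\text{ holds}\}.$$

This depends only on the class of $s$. For known terms of the respective forms, we have

$$\begin{gathered}
E(\emptyset)=\emptyset,\qquad E(\{x\})=\{[x]\},\\
E(\mathit{add}(x,s))=E(s)\cup\{[x]\},\qquad E(\mathit{rem}(x,s))=E(s)\setminus\{[x]\},\\
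E(a\mathbin{o}b)=E(a)\mathbin{o}E(b)\qquad(o\in\{\cup,\cap,\setminus\}).
\end{gathered}$$

For the inclusions from left to right, membership in the compound term triggers (empty) or the corresponding elimination axiom. Consistency then gives the claim.

For the reverse inclusions, (singleton-intro-1) and (add-intro-2) provide the element $[x]$. Any other element on the right belongs to an operand. That membership and the compound term together trigger the corresponding introduction axiom, in which only the desired literal can hold. For example, if $[x]\in E(a)\setminus E(b)$, neither $x\notin a$ nor $x\in b$ holds, so (diff-intro) gives $x\in a\setminus b$.

Interpret known element constants by their classes, known set constants by $E$, and other constants arbitrarily. By structural induction, every known set term $s$ of the input has value $E(s)$. Hence all memberships, negated memberships, equalities and element disequalities of the input that hold are true.

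If $\mathit{sub}(a,b)$, $\mathit{dj}(a,b)$ or $\mathit{emp}(a)$ holds, the corresponding inner quantifier is in $W$, with congruent parameters. Every member of $E(a)$ triggers it, so the atom is true. If $\mathit{eq}(a,b)$ holds, then $a\approx b$.

If the negation of one of these four atoms holds, the Skolem term of its introduction axiom witnesses that the atom is false. Every input literal that holds is therefore true. All input clauses are verified, so we have a model. ∎

## Appendix C. Set Theory Axiomatisations

The symbols $\mathit{sub}$, $\mathit{eq}$, $\mathit{dj}$, $\mathit{emp}$ and $\mathit{rem}$ abbreviate *subset*, *equal*, *disjoint*, *isEmpty* and *remove*. The symbols $k_{\dots}$ are Skolem functions. Free variables are universally quantified, and semicolons separate the clauses of one axiom.

For $o\in\{\cup,\cap,\setminus\}$, we abbreviate three trigger sets:

$$L_o=[a\mathbin{o}b,\ x\in a],\qquad R_o=[a\mathbin{o}b,\ x\in b],\qquad M_o=[x\in a\mathbin{o}b].$$

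For $g\in\{\mathit{add},\mathit{rem}\}$, $N_g$ stands for the two alternatives $[g(x,s),\ y\in s]\,[y\in g(x,s)]$.

### C.1 The Axiomatisation $\mathcal S$ of [1]

| Name | Triggers | Body |
|---|---|---|
| empty | $[x\in\emptyset]$ | $x\notin\emptyset$ |
| singleton-intro-1 | $[\{x\}]$ | $x\in\{x\}$ |
| singleton-intro-2 | $[y\in\{x\}]$ | $y\in\{x\}\vee x\ne y$ |
| singleton-elim | $[y\in\{x\}]$ | $y\notin\{x\}\vee x=y$ |
| add-intro-1 | $N_{add}$ | $y\in\mathit{add}(x,s)\vee y\notin s$ |
| add-intro-2 | $[\mathit{add}(x,s)]$ | $x\in\mathit{add}(x,s)$ |
| add-intro-3 | $N_{add}$ | $y\in\mathit{add}(x,s)\vee y\ne x$ |
| add-elim | $N_{add}$ | $y\notin\mathit{add}(x,s)\vee x=y\vee y\in s$ |
| remove-intro-1 | $N_{rem}$ | $y=x\vee y\notin s\vee y\in\mathit{rem}(x,s)$ |
| remove-intro-2 | $[\mathit{rem}(x,s)]$ | $x\notin\mathit{rem}(x,s)$ |
| remove-intro-3 | $N_{rem}$ | $y\notin\mathit{rem}(x,s)\vee y\ne x$ |
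| remove-elim | $N_{rem}$ | $y\notin\mathit{rem}(x,s)\vee y\ne x$; $\ y\notin\mathit{rem}(x,s)\vee y\in s$ |
| union-intro-1 | $L_\cup M_\cup$ | $x\in a\cup b\vee x\notin a$ |
| union-intro-2 | $R_\cup M_\cup$ | $x\in a\cup b\vee x\notin b$ |
| union-elim | $L_\cup R_\cup M_\cup$ | $x\notin a\cup b\vee x\in a\vee x\in b$ |
| union-disjoint | $[a\cup b]$ | $\neg\mathit{dj}(a,b)\vee(a\cup b)\setminus a=b$; $\ \neg\mathit{dj}(a,b)\vee(a\cup b)\setminus b=a$ |
| inter-intro | $L_\cap R_\cap M_\cap$ | $x\in a\cap b\vee x\notin a\vee x\notin b$ |
| inter-elim | $L_\cap R_\cap M_\cap$ | $x\notin a\cap b\vee x\in a$; $\ x\notin a\cap b\vee x\in b$ |
| union-right | $[(a\cup b)\cup b]$ | $(a\cup b)\cup b=a\cup b$ |
| union-left | $[a\cup(a\cup b)]$ | $a\cup(a\cup b)=a\cup b$ |
| inter-right | $[(a\cap b)\cap b]$ | $(a\cap b)\cap b=a\cap b$ |
| inter-left | $[a\cap(a\cap b)]$ | $a\cap(a\cap b)=a\cap b$ |
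| diff-intro | $L_\setminus R_\setminus M_\setminus$ | $x\in a\setminus b\vee x\notin a\vee x\in b$ |
| diff-elim | $L_\setminus R_\setminus M_\setminus$ | $x\notin a\setminus b\vee x\in a$; $\ x\notin a\setminus b\vee x\notin b$ |
| subset-intro | $[\mathit{sub}(a,b)]$ | $\mathit{sub}(a,b)\vee k_{sub}(a,b)\in a$; $\ \mathit{sub}(a,b)\vee k_{sub}(a,b)\notin b$ |
| subset-elim | $[\mathit{sub}(a,b)]$ | $\neg\mathit{sub}(a,b)\vee\forall x.[x\in a][x\in b]\,(x\notin a\vee x\in b)$ |
| equal-sets-intro | $[\mathit{eq}(a,b)]$ | $\mathit{eq}(a,b)\vee k_{eq}(a,b)\in a\vee k_{eq}(a,b)\in b$; $\ \mathit{eq}(a,b)\vee k_{eq}(a,b)\notin a\vee k_{eq}(a,b)\notin b$ |
| equal-sets-extensionality | $[\mathit{eq}(a,b)]$ | $\neg\mathit{eq}(a,b)\vee a=b$ |
| disjoint-intro | $[\mathit{dj}(a,b)]$ | $\mathit{dj}(a,b)\vee k_{dj}(a,b)\in a$; $\ \mathit{dj}(a,b)\vee k_{dj}(a,b)\in b$ |
| disjoint-elim | $[\mathit{dj}(a,b)]$ | $\neg\mathit{dj}(a,b)\vee\forall x.[x\in a][x\in b]\,(x\notin a\vee x\notin b)$ |
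| isEmpty-intro-1 | $[\mathit{emp}(s)]$ | $\mathit{emp}(s)\vee k_{emp}(s)\in s$ |
| isEmpty-intro-2 | $[\mathit{emp}(s)][\mathit{eq}(s,\emptyset)]$ | $\mathit{emp}(s)\vee\neg\mathit{eq}(s,\emptyset)$ |
| isEmpty-elim-1 | $[\mathit{emp}(s)]$ | $\neg\mathit{emp}(s)\vee\forall x.[x\in s]\,x\notin s$ |
| isEmpty-elim-2 | $[\mathit{emp}(s)][\mathit{eq}(s,\emptyset)]$ | $\neg\mathit{emp}(s)\vee\mathit{eq}(s,\emptyset)$ |

### C.2 The Cardinality Axioms $\mathcal C$

The symbols $0$, $1$, $+$, $-$ and $\le$ are interpreted. Beyond congruence, reasoning about them enters through (theory).

| Name | Triggers | Body |
|---|---|---|
| card-nonneg | $[\lvert s\rvert]$ | $0\le\lvert s\rvert$ |
| card-empty | $[\lvert s\rvert]$ | $\lvert s\rvert\ne0\vee s=\emptyset$; $\ \lvert s\rvert=0\vee s\ne\emptyset$; $\ \lvert s\rvert=0\vee k_{card}(s)\in s$ |
| card-singleton | $[\lvert\{x\}\rvert]$ | $\lvert\{x\}\rvert=1$ |
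| card-add | $[\lvert\mathit{add}(x,s)\rvert]$ | $x\notin s\vee\lvert\mathit{add}(x,s)\rvert=\lvert s\rvert$; $\ x\in s\vee\lvert\mathit{add}(x,s)\rvert=\lvert s\rvert+1$ |
| card-union | $[\lvert a\cup b\rvert][\lvert a\cap b\rvert]$ | $\lvert a\cup b\rvert+\lvert a\cap b\rvert=\lvert a\rvert+\lvert b\rvert$ |
| card-diff | $[\lvert a\setminus b\rvert]$ | $\lvert a\setminus b\rvert+\lvert b\setminus a\rvert+\lvert a\cap b\rvert=\lvert a\cup b\rvert$; $\ \lvert a\setminus b\rvert=\lvert a\rvert-\lvert a\cap b\rvert$ |
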